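\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Db}{\bar{\mathbf{D}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}

\title{The threshold for competitive exclusion of two SIS viruses\\ on a random simplicial complex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations have suggested that the coexisting equilibria of two competing susceptible-infected-susceptible (SIS) viruses with higher-order interactions are always unstable. In this paper, we determine when this is true for the mean-field model on the Linial--Meshulam complex, which has $n$ nodes, all edges, and each triangle with probability $p$. Each virus has arbitrary positive pairwise and three-body infection rates. The healing rates of the two viruses are proportional and vary among the nodes by at most a fixed factor $\kappa>1$. We prove that the threshold is $p=1/n$. If $np\ge C(\kappa)$, then with high probability, for all such parameters simultaneously, every coexisting equilibrium is linearly unstable, and at least one virus dies out from every initial condition outside a Lipschitz hypersurface. If $np\to0$ and $n^3p\to\infty$, then with high probability some such parameters produce an exponentially stable coexisting equilibrium, however close $\kappa$ is to $1$. At this equilibrium, one virus is localized around a few nodes. Exclusion is therefore governed by the number of triangles per pair of nodes. It can fail even when the number of triangles per node is almost linear in $n$.
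\end{abstract}

\noindent\textbf{Key words.} Bi-virus SIS model, Competitive exclusion, Hypergraphs, Random simplicial complexes, Monotone systems

\medskip
\noindent\textbf{AMS subject classifications.} 05C65, 05C80, 34C12, 34D20, 92D30

\section{Introduction}
When two pathogens, products or opinions compete for the same population, a basic question is whether both can survive. For SIS models on a conventional graph, the answer is well understood. If the viruses share the graph and differ only in their overall rates, then, except in a tie, the weaker one is eliminated \cite{prakash,santos,liu}. This is known as \emph{competitive exclusion}, or the winner-takes-all rule. Stable coexistence becomes possible when the viruses use different graphs \cite{sahneh,ye}.

Social contagion also acts through groups, which has led to SIS models on \emph{simplicial complexes} and \emph{hypergraphs} \cite{iacopini,cisneros}. A competitive model of this kind was studied in \cite{li} through a planar, well-mixed approximation. Cui, Liu, Jard\'on-Kojakhmetov and Cao \cite{cui} introduced the networked bi-virus model on a hypergraph, showed that it is monotone, and gave conditions for a coexisting equilibrium to exist. In their simulations with randomly drawn rates, no solution converged to such an equilibrium, and they proposed proving its instability as an open problem. Gracy, Anderson, Ye and Uribe \cite{gracy} then established tristability and further existence results.

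Some relation between the viruses is needed for instability, since an exponentially stable equilibrium on two different graphs survives the addition of small higher-order terms. We therefore consider the classical setting in which the viruses share one network, and ask whether group interactions preserve the winner-takes-all rule on a typical network. Two difficulties arise. Firstly, neither virus need be stronger than the other, and the outcome depends on the initial condition. Secondly, a statement for all infection rates must cover equilibria that are concentrated on a few nodes, which a well-mixed approximation cannot describe.

We answer the question for the standard random two-dimensional complex \cite{lm}, with bounded heterogeneity of the healing rates. Our results are in the spirit of two earlier lines of work. Two diffusing competitors have no stable spatial pattern on a convex domain \cite{kw}, but can have one on a domain with a bottleneck \cite{mm}. Likewise, expansion excludes spurious stable states of coupled oscillators \cite{abdalla}. For oscillators on a random graph, the relevant threshold is that of connectivity. Here the triangles connect all nodes once $p$ is of order $\log n/n^2$, whereas exclusion requires the much larger order $1/n$.

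The contributions and organization of the paper are as follows. In section \ref{sec:model}, we introduce the model and state the threshold theorem.

In section \ref{sec:dense}, we prove that every coexisting equilibrium is unstable under a deterministic expansion condition on the links, which holds with high probability when $np\ge C(\kappa)$. The main step shows that an equilibrium which is not unstable must be spread over the whole network. We then deduce exclusion for almost all initial conditions.

In section \ref{sec:sparse}, we construct stable coexistence, for suitable rates, throughout the range $n^{-3}\ll p\ll n^{-1}$. One virus occupies a small cluster of triangles with a common node. The mechanism is related to the localization of SIS epidemics at hubs of a graph \cite{goltsev}. The main step shows that the infection leaking from the cluster stays small.

\section{Preliminaries}\label{sec:pre}
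We consider simplicial complexes on $\mathcal V=\{1,\dots,n\}$ that contain every edge and a set $\T$ of triangles. In the \emph{Linial--Meshulam complex} $Y(n,p)$, each triple belongs to $\T$ independently with probability $p=p(n)$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

The \emph{link} of a node $i$ is the graph whose edges are the pairs $\{j,l\}$ with $\{i,j,l\}\in\T$. Let $A_i\in\mathbb R^{n\times n}$ be its adjacency matrix, and put
\[
P(y)=\sum_{\{i,j,l\}\in\T}y_iy_jy_l,\qquad F_i(y)=\tfrac12y^\top A_iy,\qquad H(y)=\sum_jy_jA_j .
\]
Then $F$ is the gradient of $P$ and $H$ is its Hessian. Moreover,
\begin{equation}\label{eq:taylor}
(H(y)u)_i=y^\top A_iu,\qquad F(y+w)=F(y)+H(y)w+\tfrac12H(w)w .
\end{equation}

\emph{Notation:} Vector inequalities are entrywise, and $a\gg b$ means that $a_i>b_i$ for all $i$. The indicator vector of a set $S$ is $\one_S$. For a matrix $M$, $\|M\|$ is the spectral norm, $M_{ST}$ is the submatrix with rows $S$ and columns $T$, and $s(M)$ is the largest real part of an eigenvalue. If $M$ is an irreducible Metzler matrix, then $s(M)$ has strictly positive left and right eigenvectors. Multiplying by the left one gives
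\begin{equation}\label{eq:cw}
u\ge\zero,\quad Mu\ge\zero,\quad Mu\ne\zero\quad\Longrightarrow\quad s(M)>0 .
\end{equation}

Besides Bernstein's inequality, we use the following results. Here $G$ is the adjacency matrix of the Erd\H os--R\'enyi graph $G(n,q)$.
\begin{itemize}
\item[(R1)] (Chernoff) A sum $X$ of independent Bernoulli variables with $\E X\le\mu$ satisfies $\Prob[X\ge t]\le(e\mu/t)^t$ for $t\ge\mu$.
\item[(R2)] (Harris \cite{harris}) Two decreasing events in a product probability space are nonnegatively correlated.
\item[(R3)] (Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{bvh}) There is an absolute constant $C$ such that $\Prob[\|G-\E G\|\ge C\sqrt{nq}+t]\le ne^{-t^2/C}$ for all $t\ge0$.
\item[(R4)] (Krivelevich and Sudakov \cite{ks}) If the maximum degree is w.h.p.\ at most $\Delta$, and $\Delta\to\infty$, then w.h.p.\ $\|G\|\le(1+o(1))\max\{\sqrt\Delta,nq\}$.
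\end{itemize}

\section{Model set-up}\label{sec:model}
Let $x_i^\nu$ be the proportion of population $i$ infected by virus $\nu\in\{1,2\}$. We study
\begin{equation}\label{eq:sys}
\dot x_i^\nu=\gamma^\nu\bigl(-\delta_ix_i^\nu+(1-x_i^1-x_i^2)f_i^\nu\bigr),\qquad
f_i^\nu=\beta_2^\nu\sum_{j\ne i}x_j^\nu+\beta_3^\nu F_i(x^\nu).
\end{equation}
This is the bi-virus model of \cite[Section 5]{cui} on a shared complex and without resource nodes. Virus $\nu$ has its own pairwise rate $\beta_2^\nu$, three-body rate $\beta_3^\nu$ and time scale $\gamma^\nu$.

\begin{assumption}[Bounded heterogeneity]\label{ass:par}
The numbers $\gamma^\nu,\beta_2^\nu,\beta_3^\nu$ are positive, and $1/\kappa\le\delta_i\le1$ for all $i$.
\end{assumption}

No bound is imposed on the infection rates, and all parameters may depend on $n$ and on $\T$. The system domain is
$\Db=\{x=(x^1,x^2)\ge\zero: x^1+x^2\le\one\}$, with interior $\D$. A \emph{coexisting equilibrium} is an equilibrium with $x^1\neq\zero$ and $x^2\ne\zero$. Denote the flow by $\Phi_t$. We write $a\preceq b$ if $a^1\le b^1$ and $a^2\ge b^2$, and $a\prec b$ if all $2n$ inequalities are strict.

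Let $J$ be the Jacobian of \eqref{eq:sys} at $x$, and let $M=\mathrm{diag}(I,-I)\,J\,\mathrm{diag}(I,-I)$. With $r_i=1-x_i^1-x_i^2$ and $H^\nu=\beta_2^\nu(\one\one^\top-I)+\beta_3^\nu H(x^\nu)$, we have
\begin{equation}\label{eq:jac}
\bigl(M(u^1,u^2)\bigr)_i^\nu=\gamma^\nu\bigl(-\delta_iu_i^\nu+r_i(H^\nu u^\nu)_i-f_i^\nu(u_i^\nu-u_i^{3-\nu})\bigr).
\end{equation}
An equilibrium is \emph{linearly unstable} if $s(M)>0$, and it is exponentially stable if $s(M)<0$. The next properties are standard; compare \cite{cui,gracy,ye}.

\begin{lemma}[General properties]\label{lem:gp}
If Assumption \ref{ass:par} holds, then
\begin{itemize}
\item[i)] $\Db$ is positively invariant, and for $t>0$ we have $r(t)\gg\zero$ and either $x^\nu(t)\gg\zero$ or $x^\nu\equiv\zero$;
\item[ii)] $a\preceq b$ implies $\Phi_ta\preceq\Phi_tb$ for $t\ge0$, and if moreover $a\ne b$ and one of the two points lies in $\D$, then $\Phi_ta\prec\Phi_tb$ for $t>0$;
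\item[iii)] no $\omega$-limit set contains two points $a\prec b$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\dot r_i>0$ when $r_i=0$, and $\dot x_i^\nu\ge-\gamma^\nu x_i^\nu+\gamma^\nu r_i\beta_2^\nu\sum_{j\ne i}x_j^\nu$. This gives i). By \eqref{eq:jac}, $M$ is Metzler on the convex set $\Db$ and irreducible on $\D$. Integrating the derivative of $\Phi_t$ along the segment from $a$ to $b$ gives ii). If iii) failed for a solution $x(t)$, then $x(t_1)\prec x(t_2)$ for some $t_1<t_2$. By the convergence criterion for monotone flows \cite[Theorem 1.2.1]{smith}, such a solution converges to an equilibrium, a contradiction.
\end{proof}

In particular, every equilibrium and every point of an $\omega$-limit set lies in $\D$, is the origin, or has the form $(y,\zero)$ or $(\zero,y)$ with $y\gg\zero$. We can now state the main result.

\begin{theorem}[Threshold for competitive exclusion]\label{thm:main}
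Fix $\kappa>1$ and consider the system \eqref{eq:sys} on $Y(n,p)$.
\begin{itemize}
\item[i)] There is a constant $C(\kappa)$ such that, if $np\ge C(\kappa)$, then w.h.p.\ the following holds for all parameters satisfying Assumption \ref{ass:par}. Every coexisting equilibrium is linearly unstable, and for every initial condition outside a Lipschitz hypersurface, $x^1(t)\to\zero$ or $x^2(t)\to\zero$.
\item[ii)] If $np\to0$ and $n^3p\to\infty$, then w.h.p.\ there are parameters satisfying Assumption \ref{ass:par} for which the system has an exponentially stable coexisting equilibrium. One can take $\gamma^1=\gamma^2=1$, and $\delta_i=1$ at all but at most $\log n$ nodes.
\end{itemize}
\end{theorem}

The condition $n^3p\to\infty$ only ensures that the complex contains a triangle.

\section{Competitive exclusion above the threshold}\label{sec:dense}
Throughout this section, we use the constants
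\[
K=8\kappa,\qquad \eta=\frac1{48K},\qquad L=800K^2,\qquad \epsilon=\frac1{10L^2}.
\]

\begin{assumption}[Expanding links]\label{ass:link}
We have $n\ge10L$, and there is $p>0$ such that for every node $i$:
\begin{itemize}
\item[a)] $\bigl|\one_S^\top A_i\one_T-p|S||T|\bigr|\le\epsilon pn^2$ for all $S,T\subset\mathcal V$;
\item[b)] every set $S$ with $|S|\le\eta n$ spans at most $2\eta np|S|$ edges of the link of $i$.
\end{itemize}
\end{assumption}

This assumption allows a positive proportion of the pairs to lie in no triangle, as happens when $np$ is constant.

\begin{lemma}\label{lem:rand}
If $np\ge C(\kappa)$, with $C(\kappa)$ sufficiently large, then w.h.p.\ $Y(n,p)$ satisfies Assumption \ref{ass:link}.
\end{lemma}

\begin{proof}
The variable $\one_S^\top A_i\one_T$ is a sum of independent terms in $[0,2]$, with mean $p|S||T|+O(pn)$ and variance at most $2pn^2$. By Bernstein's inequality, a) fails for given $i,S,T$ with probability at most $2e^{-c\epsilon^2pn^2}\le2e^{-2n}$, where $c>0$ is absolute. There are $n4^n$ choices of $i,S,T$.

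For b), put $\ell=2\eta np$, and let $|S|=h=\xi\eta n$ with $\xi\le1$. By (R1), the probability that some set of size $h$ violates b) in a given link is at most
\[
\binom nh\Bigl(\frac{e\xi}4\Bigr)^{\ell h}\le\Bigl[\frac e\eta\Bigl(\frac e4\Bigr)^\ell\xi^{\ell-1}\Bigr]^h\le2^{-h}\Bigl(\frac h{\eta n}\Bigr)^3
\]
when $\ell$ is large. The sum over $h$ and $i$ is $O(n^{-2})$.
\end{proof}

\begin{lemma}\label{lem:force}
If Assumption \ref{ass:link} holds, then for all $u,y\ge\zero$ and all $i$,
\begin{align}
\bigl|y^\top A_iu-p\|y\|_1\|u\|_1\bigr|&\le\epsilon pn^2\|y\|_\infty\|u\|_\infty,\label{eq:mix}\\
F_i(y)&\le np\|y\|_1\Bigl(\frac{\|y\|_1}{\eta n}+3\eta\|y\|_\infty\Bigr).\label{eq:force}
\end{align}
\end{lemma}

\begin{proof}
A bilinear form on $[0,1]^n\times[0,1]^n$ attains its extreme values at indicator vectors, so a) gives \eqref{eq:mix}. For \eqref{eq:force}, let $W=\|y\|_1>0$, $\mu=\|y\|_\infty$ and $S=\{j:y_j>W/(\eta n)\}$. Then $|S|\le\eta n$. On edges inside $S$, use $y_jy_l\le\mu\min\{y_j,y_l\}$. Applying b) to $S\cap\{j:y_j>t\}$ and integrating over $t>0$ shows that these edges contribute at most $2\eta np\mu W$. The other edges contribute at most
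\[
\frac W{\eta n}\,y^\top A_i\one\le\frac W{\eta n}(pnW+\epsilon pn^2\mu).
\]
Since $\epsilon\le\eta^2$, the claim follows.
\end{proof}

\subsection{Instability of the coexisting equilibria}

\begin{theorem}[Instability of coexistence]\label{thm:unst}
Consider the system \eqref{eq:sys}. If Assumptions \ref{ass:par} and \ref{ass:link} hold, then every coexisting equilibrium is linearly unstable.
\end{theorem}

\begin{proof}
Suppose that a coexisting equilibrium has $s(M)\le0$. Put $d_i=\delta_i/r_i$ and $\bar d=\max_id_i$. The equilibrium equations give
\begin{equation}\label{eq:eq}
f_i^\nu=d_ix_i^\nu,\qquad d_i=\delta_i+f_i^1+f_i^2 .
\end{equation}
When a virus $\nu$ is fixed, we write $W=\|x^\nu\|_1$ and $\mu=\|x^\nu\|_\infty$.

\emph{Step 1. For each virus, $W<n/4$ implies $\beta_3^\nu npW\le8\bar d$.}
The set $T=\{i:x_i^\nu\le1/2\}$ has at least $n/2$ elements. By Assumption \ref{ass:link} a), the largest eigenvalue $\rho$ of the symmetric matrix $H^\nu_{TT}$ satisfies
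\[
\rho\ge\frac{\one_T^\top H^\nu\one_T}{|T|}\ge\beta_3^\nu W\,\frac{p|T|^2-\epsilon pn^2}{|T|}\ge\tfrac14\beta_3^\nu npW .
\]
Let $u^\nu\ge\zero$ be a corresponding eigenvector, extended by zero outside $T$. Set
\[
u_i^{3-\nu}=\frac{f_i^{3-\nu}}{\delta_i+f_i^{3-\nu}}\,u_i^\nu .
\]
In \eqref{eq:jac}, the rows of virus $3-\nu$ then equal $\gamma^{3-\nu}r_i(H^{3-\nu}u^{3-\nu})_i\ge0$. By \eqref{eq:eq}, the rows of virus $\nu$ equal
\[
\gamma^\nu r_i\Bigl((H^\nu u^\nu)_i-\frac{d_iu_i^\nu}{1-x_i^\nu}\Bigr).
\]
This is nonnegative outside $T$, and at least $\gamma^\nu r_i(\rho-2\bar d)u_i^\nu$ on $T$. Thus \eqref{eq:cw} forces $\rho\le2\bar d$, as required.

\emph{Step 2. If $\max_if_i^\nu\ge\bar d\mu/K$, then}
\begin{equation}\label{eq:flat}
\mu\le LW/n,\qquad 0.45\,pW^2\le F_i(x^\nu)\le0.55\,pW^2\ \text{ for all } i,\qquad \min_if_i^\nu\ge\tfrac12\max_if_i^\nu .
\end{equation}
The first inequality is clear if $W\ge n/4$, so let $W<n/4$. From $\beta_2^\nu(n-1)W\le\sum_if_i^\nu\le\bar dW$ we get $\beta_2^\nu\le2\bar d/n$. Together with Step 1 and \eqref{eq:force}, this yields
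\[
\frac{\bar d\mu}K\le\frac{2\bar dW}n+8\bar d\Bigl(\frac W{\eta n}+3\eta\mu\Bigr).
\]
Since $24\eta=1/(2K)$, we obtain $\mu\le2K(2+384K)W/n\le LW/n$. The bounds on $F_i$ now follow from \eqref{eq:mix}. Also $0.9W\le\sum_{j\ne i}x_j^\nu\le W$, which gives the last inequality.

\emph{Step 3. We have $\min_id_i\ge\bar d/K$, and both viruses satisfy \eqref{eq:flat}.}
If $\bar d\le2$, then $d_i\ge1/\kappa\ge\bar d/K$. If $\bar d>2$, then by \eqref{eq:eq} some virus has $f_i^\nu\ge\bar d/4$ at a node where $d_i=\bar d$. Step 2 applies to this virus because $\mu\le1$. Hence $d_j\ge f_j^\nu\ge\bar d/8$ for every $j$, which proves the first claim. Now take either virus and a node with $x_i^\nu=\mu$. There $f_i^\nu=d_i\mu\ge\bar d\mu/K$, so Step 2 applies to both viruses.

\emph{Step 4. A growing direction.}
Choose $a>0$ such that the numbers $u_i=a/(a+d_i)$ sum to $1$. Then $d_iu_i=a(1-u_i)$, and $\|u\|_\infty\le K/n$ by Step 3. Fix $\nu$ and let $g=\sum_j(1-u_j)x_j^\nu\ge0.9W$. Multiplying $d_jx_j^\nu=f_j^\nu$ by $u_j$ and summing gives
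\[
ag=\beta_2^\nu g+\beta_3^\nu u^\top F(x^\nu).
\]
Therefore $0\le a-\beta_2^\nu\le\frac23\beta_3^\nu pW$ by \eqref{eq:flat}. On the other hand, \eqref{eq:mix} gives $(H(x^\nu)u)_i\ge0.9\,pW$. It follows that
\[
(H^\nu u)_i-d_iu_i=\beta_3^\nu(H(x^\nu)u)_i-(a-\beta_2^\nu)(1-u_i)>0
\]
for all $i$ and both viruses. By \eqref{eq:jac}, $M(u,u)\gg\zero$. Then \eqref{eq:cw} gives $s(M)>0$, a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{thm:unst} is deterministic. For example, Assumption \ref{ass:link} holds whenever $n\ge10L$ and $\|A_i-p\one\one^\top\|\le\epsilon np$ for all $i$. Furthermore, the proof uses the triangles of one virus at a time. It remains valid if each virus has its own set of triangles satisfying Assumption \ref{ass:link}, with its own density $p$.
\end{remark}

\subsection{Global behavior}
We now pass from equilibria to arbitrary solutions. Saddle-point theorems of this kind are known for competitive systems with prescribed boundary equilibria \cite{st,jlz}. Here a single virus may have several equilibria, the origin may be stable, and equilibria need not be isolated. We therefore give a direct proof, which adapts the time-shift arguments of Hirsch \cite{hirsch,smith}.

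\begin{theorem}[Exclusion outside a hypersurface]\label{thm:glob}
Consider the system \eqref{eq:sys} under Assumption \ref{ass:par}, and suppose that every coexisting equilibrium is linearly unstable. Then no two distinct initial conditions from which neither virus dies out are related by $\preceq$. In particular, these initial conditions lie in a Lipschitz hypersurface.
\end{theorem}

\begin{proof}
Let $\mathcal W_1$ be the set of initial conditions with $x^2(t)\to\zero$ and $\liminf\|x^1(t)\|_1>0$, and define $\mathcal W_2$ symmetrically. If $a\in\mathcal W_1$ and $a\preceq b$, then $b\in\mathcal W_1$.

Let $e$ be a coexisting equilibrium, and let $v\succ\zero$ be the eigenvector of $J(e)$ for $s(J(e))>0$. For small $h>0$, the solution from $e+hv$ increases and the solution from $e-hv$ decreases in the order $\preceq$. By Lemma \ref{lem:gp} ii), no nonconstant solution can therefore converge to a coexisting equilibrium from below. Hence the solution from $e+hv$ converges to a point $(y,\zero)$ with $y\gg\zero$. Using Lemma \ref{lem:gp} ii) again, and symmetry, we obtain for $a\ne e$
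\begin{equation}\label{eq:side}
a\succeq e\ \Longrightarrow\ a\in\mathcal W_1,\qquad a\preceq e\ \Longrightarrow\ a\in\mathcal W_2 .
\end{equation}

Call $a$ \emph{persistent} if $\omega(a)$ meets $\D$. If $a$ is not persistent, then by Lemma \ref{lem:gp} iii), $\omega(a)$ cannot contain nonzero points of both forms $(y,\zero)$ and $(\zero,y)$. Thus one virus dies out. We claim that
\begin{equation}\label{eq:claim}
a,b\in\D,\quad a\prec b,\quad a\text{ persistent}\quad\Longrightarrow\quad\omega(b)\cap\mathcal W_1\ne\emptyset .
\end{equation}
Write $a(t),b(t)$ for the two solutions. For small $\tau>0$,
\begin{equation}\label{eq:shift}
a(t+h)\preceq b(t)\quad\text{for all }|h|\le\tau\text{ and all large }t .
\end{equation}
A \emph{limit pair} $(a^*,b^*)$ is a limit of $(a(t),b(t))$ along a sequence $t\to\infty$.

\emph{Case 1: some limit pair has a point $a^*\in\D$ that is not an equilibrium.}
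The full orbit of $a^*$ lies in $\omega(a)\cap\D$. Let $\tau^*$ be the supremum of the $\tau$ satisfying \eqref{eq:shift}, and suppose it is finite. Then $\Phi_ha^*\preceq b^*$ for $|h|\le\tau^*$. Equality cannot occur, since it would give two distinct ordered points on the orbit of $a^*$, contrary to Lemma \ref{lem:gp} ii) and iii). Hence $\Phi_{1+h}a^*\prec\Phi_1b^*$ for $|h|\le\tau^*$, and by compactness for $|h|\le\tau'$ with some $\tau'>\tau^*$. The inequalities in \eqref{eq:shift} then hold with $\tau'$ at one large time, and so at all later times. This contradiction shows that $\tau^*=\infty$.

Consequently $b^*\succeq c$, where $c$ is the supremum of the full orbit of $a^*$ in the order $\preceq$. Note that $c\in\Db$. Invariance of the orbit gives $\Phi_tc\succeq c$ for all $t\ge0$, so $\Phi_tc$ increases to an equilibrium $e\succeq a^*$. If $e$ were coexisting, then $\Phi_1a^*\prec e$, hence $a(t)\prec e$ for some $t$. By \eqref{eq:side}, $a$ would not be persistent. Therefore $c\in\mathcal W_1$, and so $b^*\in\mathcal W_1$.

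\emph{Case 2: every point of $\omega(a)\cap\D$ is an equilibrium.}
If some limit pair has $a^*\in\D$ and $b^*\ne a^*$, then \eqref{eq:side} proves the claim. Suppose there is no such pair. Take $e\in\omega(a)\cap\D$ and a small closed ball $U\subset\D$ centered at $e$. Then $q(t)=b(t)-a(t)\succ\zero$ tends to zero along the times at which $a(t)\in U$.

Let $\psi\succ\zero$ be the left eigenvector of $J(e)$ for $s=s(J(e))>0$. On the cone $q\succeq\zero$, the quantity $\psi^\top q$ is comparable to $\|q\|_2$. If $U$ is small enough, then at all large times with $a(t)\in U$,
\begin{equation}\label{eq:grow}
\frac d{dt}\psi^\top q\ge\frac s2\,\psi^\top q .
\end{equation}
Moreover, \eqref{eq:shift} gives $a(t\pm\tau)-a(t)\preceq q(t)$, and the left side equals $\pm\tau\dot a(t)+O(\tau^2\|\dot a(t)\|_2)$. Fixing a small $\tau$, we get $\|\dot a\|_2\le C\psi^\top q$ for a constant $C$. By \eqref{eq:grow}, the distance traveled by $a(t)$ during a late interval $[t_0,t_1]$ spent in $U$ is at most $(2C/s)\psi^\top q(t_1)$, which tends to zero. Since $e\in\omega(a)$, the solution eventually stays in $U$. Then \eqref{eq:grow} makes $q$ unbounded, which is impossible. This proves \eqref{eq:claim}.

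Finally, suppose that $a\preceq a'$ are distinct persistent points. After applying $\Phi_2$, they lie in $\D$ and satisfy $a\prec a'$. Let $b$ be their midpoint. By \eqref{eq:claim} and its symmetric version, the closed invariant set $\omega(b)$ meets both $\mathcal W_1$ and $\mathcal W_2$. It thus contains points $(\zero,y')\prec(y,\zero)$, contradicting Lemma \ref{lem:gp} iii). The persistent points therefore form an unordered set. Such a set lies in the graph of a Lipschitz function over the hyperplane orthogonal to $(\one,-\one)$.
\end{proof}

Lemma \ref{lem:rand} and Theorems \ref{thm:unst} and \ref{thm:glob} together prove Theorem \ref{thm:main} i).

\section{Stable coexistence below the threshold}\label{sec:sparse}
In this section, $\lambda=np\to0$ and $n^3p\to\infty$. Virus 1 will spread mainly through edges, and virus 2 mainly through triangles. We construct a lower barrier that keeps virus 2 alive and an upper barrier that keeps it confined.

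Fix $\theta\in(0,1/4)$ so small that $\delta=(1-2\theta)^4\ge\max\{1/2,1/\kappa\}$, and put $k=\lceil\theta^{-3}\rceil$. Let $m\ge0$ be the integer determined by
\begin{equation}\label{eq:m}
\frac{n\lambda^{m+1}}{(m+1)!}<n^{-1/(2k)}\le\frac{n\lambda^m}{m!}.
\end{equation}
Since $m!\le n^2$, we have $m=o(\log n)$. By passing to subsequences, we may assume that either $m$ is constant or $m\to\infty$. Constants may depend on $\theta$, and on $m$ in the first case.

\subsection{A self-sustaining core}
For $m\ge1$, a \emph{core} consists of distinct nodes: a hub $h$, centers $c_1,\dots,c_k$, and $m$ leaves for each center. Its triangles are the triples $\{h,c_j,v\}$, where $v$ is a leaf of $c_j$. We put $\beta=(1-2\theta)/\sqrt m$, and define $\underline y$ to be $1-2\theta$ at the hub, $\theta$ at the centers, and $\beta\theta$ at the leaves. For $m=0$, a core is a single triangle, $\beta=8$, and $\underline y=1/2$ on its nodes.

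In both cases, $B$ denotes the node set of the core and $O=\mathcal V\setminus B$. We set $\underline y=0$ on $O$ and choose
\[
\delta_i=\delta\quad(i\in B),\qquad\delta_i=1\quad(i\in O).
\]

\begin{lemma}[Lower barrier]\label{lem:core}
W.h.p.\ $Y(n,p)$ contains a core. For every core that it contains,
\begin{equation}\label{eq:sub}
(1-\theta-\underline y_i)\beta F_i(\underline y)\ge\delta_i\underline y_i\quad\text{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
Both claims are clear for $m=0$, so let $m\ge1$. The left side of \eqref{eq:sub} is at least $(1-2\theta)^2\beta\theta$ at a leaf, $(1-2\theta)^4\theta$ at a center, and $k\theta^3(1-2\theta)^2$ at the hub. This proves \eqref{eq:sub}.

Reserve $\lfloor n/3\rfloor$ candidate hubs and further disjoint sets $U_1,U_1',\dots,U_k,U_k'$ of size $\lceil n/(4k)\rceil$. For a candidate $h$ and $c\in U_j$, the probability that $c$ has at least $m$ neighbors in $U_j'$ in the link of $h$ is at least
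\[
\tfrac12(5k)^{-m}\lambda^m/m!\ge n^{-1-1/(2k)-o(1)} .
\]
These events involve disjoint sets of triples. Thus each candidate is the hub of a core of this form with probability at least $n^{-1/2-o(1)}$, independently of the other candidates. W.h.p.\ one of them succeeds.
\end{proof}

\subsection{Confinement of the second virus}
When $\lambda\to0$ slowly, further triangles have two nodes in the core, so the infection leaks out. To control it, we first need a bound that is uniform in the infection profile.

\begin{lemma}\label{lem:unif}
Let $\Lambda=\sqrt{\log n}\,\log\log n$. There is an absolute constant $C$ such that w.h.p.
\[
\|H(w)\|\le C\bigl(\|w\|_1+\Lambda\|w\|_2\bigr)\quad\text{for all }w\ge\zero .
\]
\end{lemma}

\begin{proof}
W.h.p.\ every set of $u\le\log^3n$ nodes spans at most $2u$ triangles, because the sum of $(nu^6p^2)^u$ over $1\le u\le\log^3n$ tends to zero. Fix a set $S$ with $1\le s=|S|\le\log n$, and put $N=H(\one_S)$. Thus $N_{ab}$ counts the nodes $j\in S$ with $\{j,a,b\}\in\T$.

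Let $G_{ab}=\min\{1,N_{ab}\}$ for $a,b\notin S$, and $G_{ab}=0$ otherwise. Outside $S$, this is an Erd\H os--R\'enyi graph with edge probability at most $sp$. By (R3), $\|G\|\le C\sqrt{s\log n}$ except with probability $n^{-2s}$.

Call a pair \emph{exceptional} if $N_{ab}>G_{ab}$. Such a pair either lies in a triangle with at least two nodes in $S$, or is disjoint from $S$ and has $N_{ab}\ge2$. The number of these triangles and the number of pairs of the second kind are each a sum of independent Bernoulli variables, with mean at most $s^2\le s\log n$. By (R1), there are at most $32s\log n$ exceptional pairs, except with probability $2n^{-2s}$.

The exceptional pairs with $N_{ab}\le24$ contribute a matrix of Frobenius norm $O(\sqrt{s\log n})$. Suppose that $t$ pairs have $N_{ab}>24$, and let $\Sigma\ge24t$ be the sum of their entries. Together with $S$, they cover at most $s+2t\le\log^3n$ nodes, which span at least $\Sigma/3$ triangles. Hence $\Sigma\le6s+12t$, and so $\Sigma\le12s$.

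A union bound now shows that w.h.p.\ $\|H(\one_S)\|\le C\sqrt{|S|\log n}$ for all $S$ with $|S|\le\log n$. By splitting, $\|H(\one_S)\|\le C|S|$ for all larger $S$, after increasing $C$.

Finally, let $a_l$ be the $2^l$-th largest entry of $w$. Then $w\le\sum_la_l\one_{S_l}$ for sets with $|S_l|\le2^l$. Moreover, $\sum_l2^la_l\le2\|w\|_1$ and $2^{l/2}a_l\le\|w\|_2$. Only $O(\log\log n)$ indices have $2^l\le\log n$, so summing the bounds for $H(\one_{S_l})$ proves the lemma.
\end{proof}

\begin{lemma}[Upper barrier]\label{lem:super}
W.h.p.\ $Y(n,p)$ contains a core for which there is a vector $\bar y$ with $\underline y\le\bar y\le\one$, $\|\bar y\|_1\le\sqrt{\log n}$, $\bar y_i\le\theta/10$ on $O$, and
\begin{equation}\label{eq:super}
(1-\bar y_i)\beta F_i(\bar y)<\delta_i\bar y_i\quad\text{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
Order all possible cores, and condition on a given one being the first that is present. For the remaining triples, this conditioning is a decreasing event. The existence of $\bar y$ is also a decreasing event. By (R2) and Lemma \ref{lem:core}, it suffices to treat a fixed core together with a set $\T'$ that contains each other triple independently with probability $p$. We write $P',F',H'$ for the quantities defined by $\T'$.

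If $m$ is constant, let $z=\one_B$. If $m\to\infty$, let $z$ equal $1$ at the hub and centers, $4\beta$ at the leaves, and $0$ on $O$. In both cases, $\underline y\le z\le\one$ for large $n$, and
\begin{equation}\label{eq:z}
\|z\|_1\le C/\beta,\qquad\|z\|_2\le C,\qquad|B|\le C/\beta^2 .
\end{equation}

\emph{Step 1. W.h.p.}
\begin{equation}\label{eq:lin}
\beta\|H'(z)_{OO}\|\le1-\theta .
\end{equation}
Suppose first that $m$ is constant. Then $H'(z)_{OO}$ is the adjacency matrix of a multigraph formed by $|B|$ independent copies of $G(|O|,p)$. The expected number of cycles, including double edges, is $O(\lambda^2)$. The expected number of trees with $m+1$ edges is $O(n\lambda^{m+1})=o(1)$ by \eqref{eq:m}. So w.h.p.\ all components are trees with at most $m$ edges, and the norm is at most $\sqrt m$.

Now let $m\to\infty$. The links of the hub and the centers w.h.p.\ share no edge in $O$. Their union w.h.p.\ has maximum degree at most $m$, since $(k+1)^{m+1}n\lambda^{m+1}/(m+1)!\to0$. By (R4), its norm is at most $(1+o(1))\sqrt m$.

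For the union of the $km$ links of the leaves, put $\Delta=\lceil m^{3/2}\rceil$. By \eqref{eq:m}, $n\le((m+1)/\lambda)^{m+1}$. Hence the expected number of nodes of degree at least $\Delta$ is at most
\[
n\Bigl(\frac{ekm\lambda}\Delta\Bigr)^\Delta\le\Bigl(\frac\lambda{m+1}\Bigr)^{\Delta/3-m-1}\to0 .
\]
By (R4), the underlying simple graph has norm $o(m)$. The expected number of pairs of parallel edges is at most $(km\lambda)^2$, so w.h.p.\ the repeated edges contribute Frobenius norm $o(m)$. Therefore $\|H'(z)_{OO}\|\le(1+o(1))\sqrt m+4\beta\cdot o(m)=(1+o(1))\sqrt m$, which proves \eqref{eq:lin}.

\emph{Step 2. A constrained maximization.}
Let $\zeta=\lambda^{1/4}$ and define
\[
\mathcal C=\{w\ge\zero:\ w_B=\zero,\ \|w\|_1\le\zeta/\beta,\ \|w\|_2\le\zeta\beta\},\qquad
\Psi(w)=\beta P'(z+w)-\tfrac12\|w\|_2^2 .
\]
By Lemma \ref{lem:unif}, w.h.p.\ $\beta\|H'(w)\|\le C\zeta(1+\Lambda\beta^2)$ on $\mathcal C$. This bound tends to zero. Indeed, if $m\ge\Lambda$, then $\Lambda\beta^2\le1$. If $m<\Lambda$, then \eqref{eq:m} gives $\lambda\le(\Lambda+1)n^{-1/(\Lambda+1)}$, which is smaller than every negative power of $\log n$.

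Let $\mathcal G$ be the event that \eqref{eq:lin} holds and $\beta\|H'(w)\|\le\theta/2$ on $\mathcal C$. It is decreasing and holds w.h.p. On $\mathcal G$, the Hessian of $\Psi$ in the variables $w_O$ has all eigenvalues at most $-\theta/2$ throughout the convex set $\mathcal C$. Let $w=w(\T')$ be the unique maximizer of $\Psi$ on $\mathcal C$, and let $y=y(\T')=z+w$. A positive coordinate can be decreased without leaving $\mathcal C$. Hence
\begin{equation}\label{eq:kkt}
w_i\le\beta F_i'(y)\quad(i\in O).
\end{equation}
We show that w.h.p.\ neither norm constraint is active.

\emph{Step 3. The Euclidean constraint.}
Multiplying \eqref{eq:kkt} by $w_i$, summing, and using \eqref{eq:taylor} gives $\frac\theta2\|w\|_2\le\beta\|F'(z)_O\|_2$ on $\mathcal G$. By independence and \eqref{eq:z},
\[
\E\|F'(z)_O\|_2^2\le n\bigl(p^2\|z\|_1^4+p\|z\|_2^4\bigr)\le C\lambda .
\]
By Markov's inequality, w.h.p.\ $\|w\|_2<\zeta\beta$.

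\emph{Step 4. The constraint on the total mass.}
We use a leave-one-out argument. For a triple $\sigma=\{i,j,l\}$, put $e_\sigma(y)=y_iy_j+y_iy_l+y_jy_l$. Suppose that $\T'\in\mathcal G$ and $\sigma\in\T'$. Then $\T'\setminus\{\sigma\}\in\mathcal G$. Denote its objective and maximizer by $\tilde\Psi$ and $\tilde w$, and let $\tilde y=z+\tilde w$. The optimality conditions are $\nabla\Psi(w)^\top(w-\tilde w)\ge0$ and $\nabla\tilde\Psi(\tilde w)^\top(w-\tilde w)\le0$. With strong concavity, they give
\begin{align*}
\tfrac\theta2\|w-\tilde w\|_2^2
&\le\bigl(\nabla\Psi(\tilde w)-\nabla\Psi(w)\bigr)^\top(w-\tilde w)\\
&\le\bigl(\nabla\Psi(\tilde w)-\nabla\tilde\Psi(\tilde w)\bigr)^\top(w-\tilde w)
\le\beta e_\sigma(\tilde y)\|w-\tilde w\|_2 .
\end{align*}
The entries of $y$ and $\tilde y$ lie in $[0,1]$, and $\beta\le8$. Thus
$e_\sigma(y)\le e_\sigma(\tilde y)+6\|w-\tilde w\|_2\le Ce_\sigma(\tilde y)$.
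Summing \eqref{eq:kkt}, we obtain on $\mathcal G$
\[
\|w\|_1\le C\beta\sum_{\sigma\in\T'}e_\sigma\bigl(y(\T'\setminus\{\sigma\})\bigr).
\]
A configuration containing $\sigma$ has $p/(1-p)$ times the probability of the same configuration without $\sigma$. Summing over all triples therefore gives
\[
\E\bigl[\|w\|_1;\mathcal G\bigr]\le\frac{C\beta p}{1-p}\,\E\Bigl[\sum_\sigma e_\sigma(y);\mathcal G\Bigr]
\le\frac{C\beta np}{1-p}\Bigl(\|z\|_1+\frac\zeta\beta\Bigr)^2\le\frac{C'\lambda}\beta .
\]
By Markov's inequality, w.h.p.\ $\|w\|_1<\zeta/\beta$.

\emph{Step 5. The barrier.}
When both constraints are inactive, each coordinate in $O$ can also be increased. No core triangle meets $O$, so $w_i=\beta F_i(y)$ on $O$.

At nodes with $z_i=1$, inequality \eqref{eq:super} holds for $y$ trivially. The only other nodes of $B$ are the leaves in the case $m\to\infty$. W.h.p.\ no triangle of $\T'$ lies inside $B$, because $|B|^3p\to0$. The expected squared Frobenius norm of $H'(z)_{BO}$ is at most
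$|B|n(p^2\|z\|_1^2+p\|z\|_2^2)\le C\lambda/\beta^2$,
so w.h.p.\ $\|H'(z)_{BO}\|\le1/\beta$. By \eqref{eq:taylor}, every leaf $v$ then satisfies
\[
\beta F_v(y)=\beta(1+F_v'(y))\le\beta(1+2\zeta)<2\beta\le\delta z_v .
\]

It remains to make the inequalities on $O$ strict. Let $g=(I-\beta H(y)_{OO})^{-1}\one\gg\zero$, extended by zero on $B$, and put $\bar y=y+tg$. On $O$, we have $\beta F_i(\bar y)=\bar y_i-t+O(t^2)$. Since $\|w\|_\infty=o(1)$ and $\|y\|_1=o(\sqrt{\log n})$, all the required properties hold for sufficiently small $t>0$.
\end{proof}

\subsection{The coexisting equilibrium}

\begin{proof}[Proof of Theorem \ref{thm:main} ii)]
Take the core and the vector $\bar y$ of Lemma \ref{lem:super}, with the healing rates chosen above. Note that $|B|\le\log n$ for large $n$. Set
\[
\gamma^1=\gamma^2=1,\qquad\beta_3^2=\beta,\qquad\beta_2^1=b=(1+\theta/4)/n .
\]
Let $\underline x$ equal $\theta/10$ on $O$ and $0$ on $B$. Let $\bar x$ equal $\theta/2$ on $O$ and $\theta$ on $B$. Then
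\[
a^-=(\underline x,\bar y)\preceq a^+=(\bar x,\underline y),
\]
and both points lie in $\Db$. We check the signs of the vector field at these points, first with $\beta_3^1=\beta_2^2=0$.

At $a^-$, we have $\dot x^2\ll\zero$ by \eqref{eq:super}. On $B$, $\dot x_i^1\ge0$ for all rates. On $O$, $\dot x_i^1>0$ because $(1-\theta/5)(1+\theta/4)(1-o(1))>1$.

At $a^+$, we have $\dot x^2\ge\zero$ by \eqref{eq:sub}, and this remains true for every $\beta_2^2\ge0$. Also $f_i^1\le(1+\theta/4)(1+o(1))\theta/2$. Hence $(1-\bar x_i)f_i^1<\theta/2\le\delta_i\bar x_i$, and $\dot x^1\ll\zero$.

These signs persist for sufficiently small positive $\beta_3^1,\beta_2^2$, which we now fix, and for all $b$ in a small open interval. For each such $b$, the solution from $a^-$ increases to an equilibrium $e(b)$ with $a^-\preceq e(b)\preceq a^+$. Both viruses are present at $e(b)$, so it is a coexisting equilibrium.

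Let $V$ denote the vector field. Since $\partial_bV\succeq\zero$ on $\Db$, the comparison principle shows that $e(b)$ is nondecreasing in the order $\preceq$. It is thus differentiable at almost every $b$, with $e'(b)\succeq\zero$. At such a value, $Je'(b)=-\partial_bV$, and $\partial_bV\ne\zero$. If $\psi\succ\zero$ is the left eigenvector of $J$ for $s(J)$, then
\[
s(J)\,\psi^\top e'(b)=-\psi^\top\partial_bV<0 .
\]
Hence $s(J)<0$, and $e(b)$ is exponentially stable.
\end{proof}

\begin{remark}
At this equilibrium, virus 1 infects a proportion of at least $\theta/10$ of every population outside the core. Virus 2 infects at least half of some population, while $\sum_ix_i^2\le\sqrt{\log n}$. Its network average therefore tends to zero, although it persists stably. A model that tracks only average infection levels would record it as extinct.
\end{remark}

\section{Conclusion and future works}
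We have determined when the instability of coexistence observed in \cite{cui} holds on a random simplicial complex shared by two viruses. For every fixed bound $\kappa>1$ on the heterogeneity of the healing rates, the threshold is $p=1/n$. Above it, all coexisting equilibria are unstable for all infection rates, and almost every solution loses at least one virus. Below it, provided that triangles are present, suitable rates allow a localized virus to coexist stably with a widespread one.

Several questions remain open. Theorem \ref{thm:main} i) includes identical healing rates, but the construction in part ii) lowers the healing rate slightly on the core. We have not located the threshold for exactly identical nodes, nor decided whether there is a critical constant for $np$ when $\kappa>1$. Other directions are interactions among four or more nodes, the indirect pathways of \cite{cui}, and competition among three or more viruses, where the system is no longer monotone.

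\begin{thebibliography}{99}

\bibitem{abdalla}
{\sc P.~Abdalla, A.~S. Bandeira, M.~Kassabov, V.~Souza, S.~H. Strogatz, and A.~Townsend}, {\em Expander graphs are globally synchronizing}, arXiv:2210.12788 (2022).

\bibitem{bvh}
{\sc A.~S. Bandeira and R.~van Handel}, {\em Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab., 44 (2016), pp.~2479--2506.

\bibitem{cisneros}
{\sc P.~Cisneros-Velarde and F.~Bullo}, {\em Multigroup SIS epidemics with simplicial and higher order interactions}, IEEE Trans. Control Netw. Syst., 9 (2022), pp.~695--705.

\bibitem{cui}
{\sc S.~Cui, F.~Liu, H.~Jard\'on-Kojakhmetov, and M.~Cao}, {\em General SIS diffusion process with indirect spreading pathways on a hypergraph}, arXiv:2306.00619 (2023).

\bibitem{goltsev}
{\sc A.~V. Goltsev, S.~N. Dorogovtsev, J.~G. Oliveira, and J.~F.~F. Mendes}, {\em Localization and spreading of diseases in complex networks}, Phys. Rev. Lett., 109 (2012), 128702.

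\bibitem{gracy}
{\sc S.~Gracy, B.~D.~O. Anderson, M.~Ye, and C.~A. Uribe}, {\em Competitive networked bivirus SIS spread over hypergraphs}, arXiv:2309.14230 (2023).

\bibitem{harris}
{\sc T.~E. Harris}, {\em A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc., 56 (1960), pp.~13--20.

\bibitem{hirsch}
{\sc M.~W. Hirsch}, {\em Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere}, SIAM J. Math. Anal., 16 (1985), pp.~423--439.

\bibitem{iacopini}
{\sc I.~Iacopini, G.~Petri, A.~Barrat, and V.~Latora}, {\em Simplicial models of social contagion}, Nat. Commun., 10 (2019), 2485.

\bibitem{jlz}
{\sc J.~Jiang, X.~Liang, and X.-Q. Zhao}, {\em Saddle-point behavior for monotone semiflows and reaction-diffusion models}, J. Differential Equations, 203 (2004), pp.~313--330.

\bibitem{kw}
{\sc K.~Kishimoto and H.~F. Weinberger}, {\em The spatial homogeneity of stable equilibria of some reaction-diffusion systems on convex domains}, J. Differential Equations, 58 (1985), pp.~15--21.

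\bibitem{ks}
{\sc M.~Krivelevich and B.~Sudakov}, {\em The largest eigenvalue of sparse random graphs}, Combin. Probab. Comput., 12 (2003), pp.~61--72.

\bibitem{li}
{\sc W.~Li, X.~Xue, L.~Pan, T.~Lin, and W.~Wang}, {\em Competing spreading dynamics in simplicial complex}, Appl. Math. Comput., 412 (2022), 126595.

\bibitem{lm}
{\sc N.~Linial and R.~Meshulam}, {\em Homological connectivity of random 2-complexes}, Combinatorica, 26 (2006), pp.~475--487.

\bibitem{liu}
{\sc J.~Liu, P.~E. Par\'e, A.~Nedi\'c, C.~Y. Tang, C.~L. Beck, and T.~Ba\c{s}ar}, {\em Analysis and control of a continuous-time bi-virus model}, IEEE Trans. Automat. Control, 64 (2019), pp.~4891--4906.

\bibitem{mm}
{\sc H.~Matano and M.~Mimura}, {\em Pattern formation in competition-diffusion systems in nonconvex domains}, Publ. Res. Inst. Math. Sci., 19 (1983), pp.~1049--1079.

\bibitem{prakash}
{\sc B.~A. Prakash, A.~Beutel, R.~Rosenfeld, and C.~Faloutsos}, {\em Winner takes all: competing viruses or ideas on fair-play networks}, in Proc. 21st International Conference on World Wide Web, 2012, pp.~1037--1046.

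\bibitem{sahneh}
{\sc F.~D. Sahneh and C.~Scoglio}, {\em Competitive epidemic spreading over arbitrary multilayer networks}, Phys. Rev. E, 89 (2014), 062817.

\bibitem{santos}
{\sc A.~Santos, J.~M.~F. Moura, and J.~M.~F. Xavier}, {\em Bi-virus SIS epidemics over networks: Qualitative analysis}, IEEE Trans. Netw. Sci. Eng., 2 (2015), pp.~17--29.

\bibitem{smith}
{\sc H.~L. Smith}, {\em Monotone Dynamical Systems}, American Mathematical Society, 1995.

\bibitem{st}
{\sc H.~L. Smith and H.~R. Thieme}, {\em Stable coexistence and bi-stability for competitive systems on ordered Banach spaces}, J. Differential Equations, 176 (2001), pp.~195--222.

\bibitem{ye}
{\sc M.~Ye, B.~D.~O. Anderson, and J.~Liu}, {\em Convergence and equilibria analysis of a networked bivirus epidemic model}, SIAM J. Control Optim., 60 (2022), pp.~S323--S346.

\end{thebibliography}
\end{document}
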